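# Linear Mixture MDPs Are Not Horizon-Free: Almost Optimal Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of reinforcement learning depends on the horizon $H$ in time-homogeneous linear mixture MDPs whose total reward per episode is at most one. For tabular MDPs, regret and sample complexity can be made independent of $H$. For linear mixture MDPs, the known upper bounds contain $\mathrm{polylog}(H)$ factors, while the known lower bound does not involve $H$. We show that the dependence on $H$ cannot be removed, and we determine it. With dimension $d$ and $K$ episodes, the minimax regret is $\tilde\Theta(d\sqrt{K\log H})$ for arbitrary initial states and $\tilde\Theta(d\sqrt K+d^2\log H)$ for a fixed initial state. Both rates are capped at $K$, and $\tilde\Theta$ hides logarithms of $d$ and $K$ only. Finding an $\epsilon$-optimal policy takes $d^2/\epsilon^2+d^2\log H/\epsilon$ episodes, up to factors polylogarithmic in $d$, $1/\epsilon$ and $\log H$. The horizon already matters when the transition kernel is an unknown convex combination of two known kernels.

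## 1 Introduction

Reinforcement learning (RL) is applied to robotic control, dialogue and game playing, where an episode can last for a very large number of steps. A basic question is whether a long horizon by itself makes learning harder. To separate the horizon $H$ from the scale of the rewards, Jiang and Agarwal (2018) bounded the total reward of an episode by one. They asked whether a sample complexity lower bound can still grow polynomially with $H$.

For time-homogeneous tabular Markov decision processes (MDPs), it cannot grow at all. Wang et al. (2020) and Zhang et al. (2021a) reduced the dependence to $\mathrm{polylog}(H)$, and Li et al. (2021) removed it from the sample complexity. Zhang et al. (2022) and Zhou et al. (2026) then obtained regret bounds that are polynomial in the numbers of states and actions and do not contain $H$.

Large state spaces call for function approximation. A standard model is the linear mixture MDP (Modi et al., 2020; Ayoub et al., 2020), whose transition kernel is an unknown linear combination of $d$ known ones. Following Zhang et al. (2021b) and Kim et al. (2022), Zhou and Gu (2022) proved a regret bound of $(d\sqrt K+d^2)\,\mathrm{polylog}(d,K,H)$ over $K$ episodes, together with an $\Omega(d\sqrt K)$ lower bound. Such upper bounds are commonly called horizon-free. Unlike the tabular ones, however, they become vacuous as $H$ grows with $d$ and $K$ fixed. This leaves a question open:

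> *Can linear mixture MDPs be learned at a cost independent of the horizon? If not, what is the right dependence?*

We answer the first part negatively and resolve the second up to logarithms of the other parameters. Our contributions are as follows.

- For arbitrary initial states, we propose Mix-UCRL, which has regret $\tilde O(d\sqrt{K\log H})$, and we prove a matching lower bound. The horizon therefore enters the leading term, and linear mixture MDPs are strictly harder than linear bandits.
- For a fixed initial state, we propose Mix-Elim, which has regret $\tilde O(d\sqrt K+d^2\log H)$. Its $\sqrt K$ term does not depend on $H$. We prove that both terms are necessary.
- We show that the sample complexity of finding an $\epsilon$-optimal policy is $\tilde\Theta(d^2/\epsilon^2+d^2\log H/\epsilon)$. In particular, it tends to infinity with $H$ even for $d=2$ and constant $\epsilon$.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The symbols $O$ and $\Omega$ hide absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(dK/\delta)$, where $\delta$ is the failure probability, but never $\log H$. In a sample complexity bound, $K$ is the quantity being bounded, so the hidden factors are polylogarithmic in $d$, $1/\epsilon$, $1/\delta$ and $\log H$. Regret bounds assume $H,K\ge2$.

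## 2 Related Work

**Horizon dependence in tabular RL.** The horizon-independent sample complexity of Li et al. (2021) is exponential in the number of states. Zhang et al. (2022) made it polynomial by first collecting enough initial samples of each relevant state-action pair. Li and Yang (2023) improved the sample complexity and extended it to games. With $S$ states and $A$ actions, Zhou et al. (2026) achieve regret $\sqrt{SAK}+S^8A^3$, up to logarithms that do not involve $H$. None of these bounds is useful when $S$ is much larger than $K$.

**Horizon dependence with function approximation.** For time-inhomogeneous linear mixture MDPs, the minimax regret is polynomial in $H$ (Zhou et al., 2021), but that model has $dH$ unknown parameters. In the time-homogeneous model, Zhang et al. (2021b), Kim et al. (2022), Zhou and Gu (2022) and Zhao et al. (2023) use variance-aware confidence sets to obtain a polylogarithmic dependence. Similar bounds hold for linear MDPs (Zhang et al., 2024) and general model classes (Huang et al., 2024; Wang et al., 2025). Ji et al. (2024) prove a horizon-dependent lower bound that relies on adversarially changing rewards. To our knowledge, ours are the first lower bounds for time-homogeneous linear mixture MDPs with a fixed reward that grow with $H$.

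**Related techniques.** We turn an online predictor into a confidence set, as in Abbasi-Yadkori et al. (2012). The predictor is the uniform mixture of Cover (1991), analyzed with the shrinking argument of Blum and Kalai (1999) and the passage from log loss to Hellinger distance (see Foster et al., 2021). Wang et al. (2025) also use likelihoods and triangular discrimination to control the horizon dependence. Our Lemma 10 is a truncated form of the Hellinger chain rule of Jayram (2009) and Foster et al. (2024). Our lower bounds use the standard coordinate-wise testing argument for linear bandits (see Dani et al., 2008). Revealing a parameter at geometrically finer scales is an idea of Li et al. (2019), who used it for contextual bandits.

## 3 Preliminaries

**Episodic MDPs.** An MDP consists of finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$, and an unknown kernel $P$ shared by all steps. The sizes of $\mathcal S$ and $\mathcal A$ never enter our bounds. We write $z=(s,a)$ for a state-action pair and $\tau=(z_1,\dots,z_H,s_{H+1})$ for a trajectory. We assume that $\sum_h r(z_h)\le1$ almost surely under every policy.

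Let $\Pi$ be the set of deterministic Markov policies, which may depend on the step. It contains an optimal policy. Our algorithms use only $\Pi$, while our lower bounds allow randomized, history-dependent policies.

**Definition 1.** The MDP is a *linear mixture MDP* of dimension $d$ if there are known features $\phi(s'|z)\in\mathbb R^d$ and a known compact convex set $\Theta\subset\mathbb R^d$ such that
$$P_\theta(s'|z)=\langle\phi(s'|z),\theta\rangle$$
is a transition kernel for every $\theta\in\Theta$, and $P=P_{\theta^*}$ for some $\theta^*\in\Theta$.

The usual definition requires $\|\theta^*\|_2\le B$ and $\|\sum_{s'}\phi(s'|z)V(s')\|_2\le1$ for all $V:\mathcal S\to[0,1]$. It is covered by letting $\Theta$ be the set of valid parameters of norm at most $B$. Our upper bounds need neither condition, and our hard instances satisfy both with $B=\sqrt3$.

Let $d_0\le d$ be the dimension of the affine hull of $\Theta$, and let $\mathrm{vol}$ denote volume in that hull. We assume $d_0\ge1$, since otherwise there is nothing to learn.

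**Learning objective.** Let $\mathbb E^\pi_\theta$ denote expectation over trajectories under $\pi$ and $P_\theta$, and define
$$V^\pi_\theta(s)=\mathbb E^\pi_\theta\Big[\min\Big\{1,\sum_{h=1}^H r(z_h)\Big\}\,\Big|\,s_1=s\Big].$$
The clipping has no effect under $\theta^*$. We write $V^\pi=V^\pi_{\theta^*}$ and $V^*=\max_\pi V^\pi$. In episode $k$ the learner sees $s_1^k$, chooses a policy $\pi_k$ and observes a trajectory. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^*(s_1^k)-V^{\pi_k}(s_1^k)\big].$$
The initial states are either *arbitrary*, meaning that an adversary chooses them, or *fixed*, meaning that they are all equal. In the second case we drop the argument $s_1$ and call $\pi$ $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$.

**Width of a trajectory.** The triangular discrimination between two probability vectors is
$$\Delta(p,p')=\sum_x\frac{(p(x)-p'(x))^2}{p(x)+p'(x)},$$
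with $0/0=0$. It lies in $[0,2]$ and is convex in each argument. We abbreviate $\Delta_z(\theta,\theta')=\Delta(P_\theta(\cdot|z),P_{\theta'}(\cdot|z))$. For a compact set $\mathcal C\subseteq\Theta$ and a full or partial trajectory $\tau$, define
$$w(\mathcal C,\tau)=\min\Big\{1,\ \max_{\theta,\theta'\in\mathcal C}\sum_{h}\Delta_{z_h}(\theta,\theta')\Big\},$$
where the sum runs over the steps of $\tau$. This measures how well $\tau$ distinguishes the models in $\mathcal C$.

## 4 Algorithm

Both of our learners use the estimator in Algorithm 1. They run it with
$$\iota=\log(10K^2/\delta),\qquad\beta=208(d+\iota).$$

> **Algorithm 1: Estimator($\mathcal C_0$)**
>
> 1. Set $\mathcal B\leftarrow\mathcal C_0$, $\mathcal C\leftarrow\mathcal C_0$ and $I\leftarrow\emptyset$.
> 2. For each transition $(z_t,s'_t)$ received:
>    - Let $\hat\theta_t$ be the mean of the density on $\mathcal B$ proportional to $\prod_{i\in I}P_\theta(s_i'|z_i)$.
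>    - Add $t$ to $I$, and set $\mathcal C\leftarrow\{\theta\in\mathcal B:\sum_{i\in I}\Delta_{z_i}(\theta,\hat\theta_i)\le\beta\}$.
>    - If $\mathrm{vol}(\mathcal C)\le2^{-d_0}\mathrm{vol}(\mathcal B)$, start a new *phase* with $\mathcal B\leftarrow\mathcal C$ and $I\leftarrow\emptyset$.

The confidence sets $\mathcal C$ are compact, convex and nested. If an update is undefined or would give a set of zero volume, the estimator stops changing. This does not happen on the event of Lemma 3.

> **Algorithm 2: Mix-UCRL (arbitrary initial states)**
>
> 1. Start Estimator($\Theta$), with current set $\mathcal C$.
> 2. For $k=1,\dots,K$:
>    - Observe $s_1^k$ and choose $(\pi_k,\theta_k)\in\arg\max_{\pi\in\Pi,\,\theta\in\mathcal C}V^\pi_\theta(s_1^k)$.
>    - Play $\pi_k$ and pass all $H$ transitions to the estimator.

> **Algorithm 3: Mix-Elim (fixed initial state; halts after $K$ episodes)**
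>
> 1. Start a *coarse* Estimator($\Theta$), with current set $\mathcal C$. Set $\Pi_1=\Pi$.
> 2. For rounds $m=1,\dots,\lceil\log_2K\rceil$, with $\epsilon_m=2^{-m}$:
>    - *Coarse stage.* While some $\pi\in\Pi_m$ and $\theta\in\mathcal C$ satisfy $\mathbb E^\pi_\theta w(\mathcal C,\tau)>\epsilon_m$, play $\pi$ and pass all its transitions to the coarse estimator. Let $\mathcal G_m$ be the set $\mathcal C$ when this loop ends.
>    - Start a new *fine* Estimator($\mathcal G_m$), with current set $\mathcal D$. Write $\overline V(\pi)=\max_{\theta\in\mathcal D}V^\pi_\theta$ and $\underline V(\pi)=\min_{\theta\in\mathcal D}V^\pi_\theta$.
>    - *Fine stage.* While some $\pi\in\Pi_m$ has $\overline V(\pi)-\underline V(\pi)>4\epsilon_m$, play $\pi$. Pass its transitions to the fine estimator up to and including the first step $h$ with $w(\mathcal G_m,(z_1,\dots,z_h))=1$. If there is no such step, pass them all.
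>    - Choose $\hat\pi_m\in\arg\max_{\pi\in\Pi_m}\underline V(\pi)$, and set $\Pi_{m+1}=\{\pi\in\Pi_m:\overline V(\pi)\ge\underline V(\hat\pi_m)\}$.
> 3. Play the last $\hat\pi_m$ in any remaining episodes.

The algorithms rest on three ideas.

**Measuring error by a divergence.** The error in the value of a policy is at most twice the square root of its expected width, whatever the length of the episode. We therefore need no variance estimates for value functions, and no recursion over their higher moments.

**Restarts triggered by volume.** The usual squared confidence radius is of order $d\log(HK)$, which is the total information that can be gained about $\theta^*$. Algorithm 1 resets its prior whenever the volume of the confidence set has dropped by a factor $2^{d_0}$. Each phase then gains only $O(d)$ bits, so $\beta$ need not contain $\log H$. The horizon enters only through the number of phases.

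**Coarse and fine estimation.** Rare trajectories may carry far more information than all earlier data. The coarse stage reduces their probability to $\epsilon_m$, which takes $\tilde O(d^2\log H/\epsilon_m)$ episodes. The fine stage cuts these trajectories short, so each episode carries bounded information and $\tilde O(d^2/\epsilon_m^2)$ episodes suffice. The coarse stage plays the role of the initial samples of Zhang et al. (2022).

**Remark 2.** Our results concern statistical complexity. The algorithms optimize jointly over policies and parameters, and we do not claim that they are computationally efficient. The algorithm of Zhou and Gu (2022) is efficient given an integration oracle, but its $\sqrt K$ term is multiplied by $\mathrm{polylog}(H)$.

## 5 Main Results

We begin with the guarantee for the estimator. For $\Lambda\ge1$, define
$$\Gamma(\Lambda)=1500\,\beta d\log(6d)\log_2(2\Lambda).$$

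**Lemma 3.** *Run Algorithm 1 from a compact convex set $\mathcal C_0\subseteq\Theta$ of positive volume that contains $\theta^*$. Suppose that $s_t'\sim P_{\theta^*}(\cdot|z_t)$ given $z_t$ and the past, and that almost surely $\sum_t\Delta_{z_t}(\theta,\theta^*)\le\Lambda$ for all $\theta\in\mathcal C_0$. Then, with probability at least $1-2\log_2(2\Lambda)e^{-\iota}$, the set $\mathcal C$ always contains $\theta^*$, and every division of the input into consecutive nonempty blocks $\tau_1,\tau_2,\dots$ satisfies*
$$\sum_kw(\mathcal C^k,\tau_k)\le\Gamma(\Lambda),$$
*where $\mathcal C^k$ is the confidence set just before block $k$.*

We state the upper bounds in terms of
$$\Gamma_H=\Gamma(2HK)=\tilde O(d^2\log H),\qquad\Gamma_0=\Gamma(3K)=\tilde O(d^2).$$

**Theorem 4.** *For arbitrary initial states, with probability at least $1-\delta$, Mix-UCRL satisfies*
$$\mathrm{Regret}(K)\le2\sqrt{3\Gamma_HK}=\tilde O\big(d\sqrt{K\log H}\big).$$

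**Theorem 5.** *For a fixed initial state, with probability at least $1-\delta$, Mix-Elim satisfies*
$$\mathrm{Regret}(K)\le160\sqrt{\Gamma_0K}+864\,\Gamma_H+4=\tilde O\big(d\sqrt K+d^2\log H\big).$$
*On the same event, if $\epsilon\in(0,1]$ and $K\ge1024\,\Gamma_0/\epsilon^2+432\,\Gamma_H/\epsilon$, then the policy $\hat\pi_m$ of the last completed round is $\epsilon$-optimal.*

Thus $\tilde O(d^2/\epsilon^2+d^2\log H/\epsilon)$ episodes suffice to find an $\epsilon$-optimal policy.

We next show that these bounds cannot be improved. In the following two theorems, $c,C>0$ are absolute constants and $d\ge2$. The hard instances have two actions, and their kernels are convex combinations of $d$ known kernels.

**Theorem 6 (Regret lower bounds).** *Let $H\ge(dK)^C$, and fix any algorithm.*

*(a) There is a linear mixture MDP of dimension $d$, with a sequence of initial states announced in advance, on which*
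$$\mathbb E[\mathrm{Regret}(K)]\ge c\min\Big\{K,\ d\sqrt{\frac{K\log H}{\log(dK)}}\Big\}.$$

*(b) There is a linear mixture MDP of dimension $d$, with a fixed initial state, on which*
$$\mathbb E[\mathrm{Regret}(K)]\ge c\min\Big\{K,\ d\sqrt K+\frac{d^2\log H}{\log^2(dK)}\Big\}.$$

**Theorem 7 (Sample complexity lower bound).** *Let $H\ge d^C$ and $0<\epsilon\le1/320$. Suppose that after $K$ episodes an algorithm outputs an $\epsilon$-optimal policy with probability at least $0.9$, on every linear mixture MDP of dimension $d$ with a fixed initial state. Then*
$$K\ge c\Big(\frac{d^2}{\epsilon^2}+\frac{d^2\log H}{\epsilon\log^2(d\log H)}\Big).$$

**Remark 8.** Theorems 6 and 7 match Theorems 4 and 5 up to the factors hidden by $\tilde\Theta$. When $H<(dK)^C$, the quantity $\log H$ is itself a hidden factor, and both regret rates reduce to the linear bandit rate $\min\{K,d\sqrt K\}$.

**Remark 9.** The hard instances write the unknown parameter in a large base $q$. Reading its $j$-th digit takes about $q^{2j}$ steps, so a horizon $H$ leaves room for about $\log H/\log q$ separate bandit problems. In Theorem 6(a), the initial states present these problems one at a time. In Theorem 6(b), each digit is the key to the part of the MDP that reveals the next one. The instances have $2^{d/2}\mathrm{poly}(H)$ states. The tabular results show that some growth of the state space with $H$ is needed for Theorem 7, while Theorem 5 shows that a large state space alone has no such effect.

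Appendix C shows that $d\sqrt{K\log H}$ is also the minimax rate for linear mixture Markov games against an arbitrary opponent, even with a fixed initial state.

## 6 Conclusions and Future Work

We showed that horizon-independent learning does not extend from tabular MDPs to linear mixture MDPs. The horizon costs a factor $\sqrt{\log H}$ in the regret when initial states are arbitrary, and an additive term $d^2\log H$ when the initial state is fixed.

Several questions remain. Our upper and lower bounds differ by powers of $\log(dK)$. It is also open whether a computationally efficient algorithm attains these rates. Finally, our instances store a long running count in the state, so their kernels have high rank, and the same question for linear MDPs is not resolved here.

## Appendix A. Proof of Results in Section 5

We use two classical facts. By Ville's inequality, a nonnegative supermartingale that starts at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. By John's theorem, a convex body of dimension $d_0$ lies in an ellipsoid of at most $d_0^{d_0}$ times its volume.

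For probability vectors $p,p',p''$ and a function $f$ with values in $[0,1]$, we have
$$\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2\le\Delta(p,p')\le2\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2,\tag{1}$$
$$\Delta(p,p'')\le4\Delta(p,p')+4\Delta(p',p''),\tag{2}$$
$$|\mathbb E_pf-\mathbb E_{p'}f|\le\sqrt{\Delta(p,p')/2},\qquad\mathbb E_pf\le2\mathbb E_{p'}f+2\Delta(p,p').\tag{3}$$
Here (1) holds because $1\le(\sqrt p+\sqrt{p'})^2/(p+p')\le2$, and (2) follows from (1) and the Euclidean triangle inequality. The first part of (3) follows from Cauchy–Schwarz. The second follows from $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ and (1).

The next three lemmas are proved in Appendix B.

**Lemma 10.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence of finitely valued variables, with conditional laws $p_i$ and $q_i$ for the $i$-th variable given the earlier ones. Then*
$$\Delta(\mathbb P,\mathbb Q)\le8\,\mathbb E_{\mathbb Q}\min\Big\{1,\sum_i\Delta(p_i,q_i)\Big\}.$$

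**Lemma 11.** *Let $\mathcal C\subseteq\Theta$ be compact, and let $f(\theta)=\sum_i\Delta_{z_i}(\theta,\theta^*)$ for finitely many pairs $z_i$. Suppose that $f$ attains its maximum $\gamma$ over $\mathcal C$ at $\bar\theta$. Then there is a vector $x$ such that*
$$\langle x,\bar\theta-\theta^*\rangle^2=\gamma/5\qquad\text{and}\qquad\langle x,\theta-\theta^*\rangle^2\le f(\theta)\quad\text{for all }\theta\in\mathcal C.$$

**Lemma 12.** *Let $w_k\in[0,1]$ be an adapted sequence with conditional means $\bar w_k$. With probability at least $1-e^{-\iota}$, we have $\sum_{j\le k}\bar w_j\le2\sum_{j\le k}w_j+2\iota$ for all $k$.*

We apply Lemma 10 to the trajectory laws of a policy $\pi$ under $\theta$ and $\theta^*$. The choice of actions contributes zero to the sum. If $\theta,\theta^*\in\mathcal C$ and $\bar w=\mathbb E^\pi_{\theta^*}w(\mathcal C,\tau)$, then (3) gives
$$|V^\pi_\theta-V^\pi|\le2\sqrt{\bar w},\qquad\mathbb E^\pi_\theta w(\mathcal C,\tau)\le18\bar w.\tag{4}$$

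### A.1 Proof of Lemma 3

**Step 1: One phase.** Consider a phase that starts with $\theta^*\in\mathcal B$, and number its transitions $t=1,2,\dots$. Let $\mathcal C_{(t)}$ be the set after $t$ transitions, so that $\mathcal C_{(0)}=\mathcal B$. Let $\omega$ be the uniform distribution on $\mathcal B$, and define
$$\ell_t(\theta)=\prod_{i\le t}\frac{P_\theta(s_i'|z_i)}{P_{\theta^*}(s_i'|z_i)},\qquad W_t=\int\ell_t\,d\omega,$$
$$G_t=\sum_{i\le t}\Delta_{z_i}(\theta^*,\hat\theta_i),\qquad F_t(\theta)=\sum_{i\le t}\Delta_{z_i}(\theta,\theta^*).$$
Set $\xi=1/160$, $\theta^\xi=(1-\xi)\theta^*+\xi\theta$ and $Y_t(\theta)=\ell_t(\theta^\xi)>0$. The map $\theta\mapsto\theta^\xi$ sends $\mathcal B$ into itself and multiplies volume by $\xi^{d_0}$. Hence
$$W_t\ge\xi^d\int Y_t\,d\omega>0.\tag{5}$$

We now form two supermartingales. In the next two displays, all kernels are evaluated at $z_t$ and sums run over the next state. By linearity, $W_t/W_{t-1}=P_{\hat\theta_t}(s_t')/P_{\theta^*}(s_t')$. By (1), the conditional mean of $\sqrt{W_t/W_{t-1}}$ is
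$$\sum\sqrt{P_{\hat\theta_t}P_{\theta^*}}\le1-\Delta_{z_t}(\theta^*,\hat\theta_t)/4.$$
Since $P_{\theta^\xi}\ge\xi(P_\theta+P_{\theta^*})$, the conditional mean of $Y_{t-1}(\theta)/Y_t(\theta)$ is
$$\sum\frac{P_{\theta^*}^2}{P_{\theta^\xi}}=1+\sum\frac{\xi^2(P_\theta-P_{\theta^*})^2}{P_{\theta^\xi}}\le1+\xi\Delta_{z_t}(\theta,\theta^*).$$
Thus $\sqrt{W_t}\,e^{G_t/4}$ and $\int Y_t^{-1}e^{-\xi F_t}d\omega$ are supermartingales that start at $1$. With probability at least $1-2e^{-\iota}$, throughout the phase,
$$G_t\le2\log(1/W_t)+4\iota,\qquad\int Y_t^{-1}e^{-\xi F_t}d\omega\le e^\iota.\tag{6}$$

We show by induction that (6) implies $G_t\le\beta/8$ at every step of the phase, including the last. Suppose that $G_{t-1}\le\beta/8$. By (2),
$$F_{t-1}(\theta)\le4\beta+4G_{t-1}\le4.5\beta\qquad\text{for all }\theta\in\mathcal C_{(t-1)}.\tag{7}$$
One transition adds at most $2$, so $F_t\le5\beta$ on $\mathcal C_{(t-1)}$. The phase did not end at step $t-1$, so $\omega(\mathcal C_{(t-1)})>2^{-d}$. Cauchy–Schwarz and (6) give
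$$\int Y_t\,d\omega\ge\frac{\omega(\mathcal C_{(t-1)})^2}{\int_{\mathcal C_{(t-1)}}Y_t^{-1}d\omega}\ge4^{-d}e^{-\iota-5\xi\beta}.$$
Combining this with (5) and (6), we obtain
$$G_t\le2d\log640+6\iota+10\xi\beta\le13(d+\iota)+\beta/16=\beta/8.$$

**Step 2: The number of phases.** Let $\mathcal K=\theta^*+(\mathcal C_0-\theta^*)/\Lambda$, which is a subset of $\mathcal C_0$ containing $\theta^*$. By convexity of $\Delta$, every $\theta\in\mathcal K$ has $\sum_t\Delta_{z_t}(\theta,\theta^*)\le1$ over the whole input. In a phase where (6) holds, (2) therefore gives
$$\sum_{i\le t}\Delta_{z_i}(\theta,\hat\theta_i)\le4+\beta/2\le\beta.$$
So no point of $\mathcal K$ is removed in such a phase.

We have $\mathrm{vol}(\mathcal K)=\Lambda^{-d_0}\mathrm{vol}(\mathcal C_0)$, and each completed phase divides the volume by at least $2^{d_0}$. Take a union bound for (6) over the first $\lfloor\log_2\Lambda\rfloor+1$ phases. On the resulting event, the last of these phases cannot be completed. Hence $\mathcal K\subseteq\mathcal C$ at all times, and there are at most $\log_2(2\Lambda)$ phases.

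**Step 3: The widths in one phase.** This step is an elliptical potential argument (Abbasi-Yadkori et al., 2011). Fix a phase, and consider only the blocks that lie entirely within it.

For block $k$, take the shortest prefix on which $\max_{\theta\in\mathcal C^k}\sum_i\Delta_{z_i}(\theta,\theta^*)\ge1$, or the whole block if there is none. Let $f_k(\theta)$ be the sum over this prefix, and let $\gamma_k=\max_{\mathcal C^k}f_k$. Then $\gamma_k\le3$, and (2) gives $w(\mathcal C^k,\tau_k)\le8\gamma_k$.

Choose coordinates on the affine hull of $\Theta$ in which the ellipsoid that John's theorem gives for $\mathcal B$ is the unit ball. Then $\|\theta-\theta^*\|_2\le2$ on $\mathcal B$. In these coordinates, let $x_k$ and $\bar\theta_k$ be given by Lemma 11 for $f_k$ and $\mathcal C^k$, and set
$$\Sigma_k=\beta I_{d_0}+\sum_{j<k}x_jx_j^\top.$$
The confidence sets are nested, so Lemma 11 and (7) imply
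$$(\theta-\theta^*)^\top\Sigma_k(\theta-\theta^*)\le4\beta+\sum_{j<k}f_j(\theta)\le9\beta\qquad\text{for all }\theta\in\mathcal C^k.\tag{8}$$
Applying (8) to $\bar\theta_k$ and using Cauchy–Schwarz gives $\gamma_k/5\le9\beta\,x_k^\top\Sigma_k^{-1}x_k$. Hence
$$\frac{\det\Sigma_{k+1}}{\det\Sigma_k}\ge1+\frac{\gamma_k}{45\beta}\ge\exp\Big(\frac{\gamma_k}{90\beta}\Big).$$

By (8), the volume of $\mathcal C^k$ is at most $3^{d_0}\det(\Sigma_k/\beta)^{-1/2}$ times that of the unit ball. It is also at least $(2d_0)^{-d_0}$ times that volume, because the phase has not ended. Therefore $\det(\Sigma_k/\beta)\le(6d)^{2d}$, and
$$\sum_{j<k}\gamma_j\le180\,\beta d\log(6d).$$

Take $k$ to be the last block within the phase. That block contributes at most $1$ to the sum of widths, as does a block that starts in this phase and ends in a later one. The phase thus contributes at most
$$1440\,\beta d\log(6d)+2\le1500\,\beta d\log(6d).$$
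Multiplying by the number of phases proves the lemma. ∎

### A.2 Proof of Theorem 4

If $H>2^K$, then $\Gamma_H\ge K$ and there is nothing to prove. Otherwise $\log_2(4HK)\le3K$.

Let $\bar w_k=\mathbb E^{\pi_k}_{\theta^*}w(\mathcal C^k,\tau)$, where the trajectory starts at $s_1^k$. Apply Lemma 3 with $\Lambda=2HK$ and episodes as blocks, together with Lemma 12. Except with probability $(6K+1)e^{-\iota}\le\delta$, every $\mathcal C^k$ contains $\theta^*$ and $\sum_k\bar w_k\le2\Gamma_H+2\iota\le3\Gamma_H$. Then
$$\mathrm{Regret}(K)\le\sum_k\big[V^{\pi_k}_{\theta_k}(s_1^k)-V^{\pi_k}(s_1^k)\big]\le2\sum_k\sqrt{\bar w_k}\le2\sqrt{3\Gamma_HK},$$
where the three inequalities follow from optimism, (4) and Cauchy–Schwarz, respectively. ∎

### A.3 Proof of Theorem 5

We may again assume $H\le2^K$. Otherwise the regret bound is trivial and the condition on $K$ in the second claim fails.

The coarse estimator satisfies the hypothesis of Lemma 3 with $\Lambda=2HK$. Now consider a fine estimator, given that $\theta^*\in\mathcal G_m$. Whether a transition is passed to it is decided before that transition occurs. Each block has $\sum_h\Delta_{z_h}(\theta,\theta^*)\le3$ for all $\theta\in\mathcal G_m$, so Lemma 3 applies with $\Lambda=3K$.

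Apply Lemmas 3 and 12 to each of the at most $K+1$ estimators. The total failure probability is at most $(K+1)(6K+1)e^{-\iota}\le\delta$. We work on the complementary event. Let $n_m$ and $n_m'$ be the numbers of coarse and fine episodes in round $m$.

**Coarse episodes.** By the second part of (4), a coarse episode in round $m$ has expected width greater than $\epsilon_m/18$ under $\theta^*$. These expected widths sum to at most $3\Gamma_H$, so
$$\sum_mn_m\epsilon_m\le54\,\Gamma_H.\tag{9}$$

**Fine episodes.** Suppose that $\pi$ is played in a fine episode of round $m$. Then some $\theta\in\mathcal D$ has $|V^\pi_\theta-V^\pi|>2\epsilon_m$.

Let $\tau'$ be the part of the trajectory passed to the estimator, and let $E$ be the event $w(\mathcal G_m,\tau)=1$. The coarse stage has ended and $\theta,\theta^*\in\mathcal G_m$, so $E$ has probability at most $\epsilon_m$ under both models. Its contributions to the two values therefore differ by at most $\epsilon_m$.

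The clipped total reward times the indicator of $E^c$ is a function of $\tau'$. Apply Lemma 10 and (3) to $\tau'$, padded with dummy symbols to a fixed length. This gives
$$2\epsilon_m<|V^\pi_\theta-V^\pi|\le\epsilon_m+2\sqrt{\mathbb E^\pi_{\theta^*}w(\mathcal D,\tau')}.$$
Thus each fine episode has expected width greater than $\epsilon_m^2/4$. Within a round these expected widths sum to at most $3\Gamma_0$, so
$$n_m'\le12\,\Gamma_0/\epsilon_m^2.\tag{10}$$

**Elimination.** An optimal policy $\pi^*\in\Pi$ is never removed, since $\overline V(\pi^*)\ge V^*\ge\underline V(\hat\pi_m)$. At the end of round $m$,
$$V^{\hat\pi_m}\ge\underline V(\hat\pi_m)\ge\underline V(\pi^*)\ge V^*-4\epsilon_m.$$
Every $\pi\in\Pi_{m+1}$ then has $V^\pi\ge\overline V(\pi)-4\epsilon_m\ge V^*-8\epsilon_m$. Hence every policy played in round $m$ is $16\epsilon_m$-optimal, which is also trivially true for $m=1$.

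**Regret.** For any $\eta>0$, split the rounds according to whether $\epsilon_m\ge\eta$. By (10),
$$\sum_mn_m'\epsilon_m\le24\,\Gamma_0/\eta+K\eta.$$
The best choice of $\eta$ makes this at most $10\sqrt{\Gamma_0K}$. Episodes after the final round cost at most $4/K$ each. Together with (9), this gives
$$\mathrm{Regret}(K)\le16\big(54\,\Gamma_H+10\sqrt{\Gamma_0K}\big)+4.$$

**Sample complexity.** Choose $m$ with $4\epsilon_m\le\epsilon<8\epsilon_m$. Then $2^m<8/\epsilon\le K$, so $m\le\lceil\log_2K\rceil$. By (9) and (10), the number of episodes in rounds $1,\dots,m$ is at most
$$54\,\Gamma_H/\epsilon_m+16\,\Gamma_0/\epsilon_m^2<432\,\Gamma_H/\epsilon+1024\,\Gamma_0/\epsilon^2\le K.$$
So round $m$ is completed, and $\hat\pi_{m'}$ is $\epsilon$-optimal for every completed round $m'\ge m$. ∎

### A.4 Proof of Theorem 6

**Common structure.** Let $n=\lfloor d/2\rfloor$. For integers $L\ge1$ and $q\ge40n$, an instance is indexed by digits $u_1,\dots,u_L\in\{\pm1\}^n$. Put
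$$x=\sum_{j=1}^Lq^{-j}u_j,\qquad v_j=\sum_{l=j}^Lq^{j-l}u_l.$$
For every $a\in\{\pm1\}^n$,
$$q^j\langle a,x\rangle\in\langle a,v_j\rangle+q\mathbb Z,\qquad\|v_j-u_j\|_\infty\le\frac1{q-1}.\tag{11}$$

Our MDPs are built from *probes*. In a probe at level $j$, the learner first enters a key $a\in\{\pm1\}^n$, one bit per step. The MDP then makes $M_j$ independent tosses of a $\pm1$ coin with mean
$$\mu(a)=\frac{\langle a,x\rangle}{2n}\in[-1/q,1/q].$$
The state records the level, the bits entered, the number of tosses made and their sum. All transitions other than tosses are known. A reward in $[0,1]$ is paid at most once, after which the MDP enters an absorbing state with no reward.

This is a time-homogeneous linear mixture MDP. For $i\in[n]$ and $\sigma\in\{\pm1\}$, let the basis kernel $(i,\sigma)$ follow the known transitions and toss with mean $\sigma a_i/2$. Giving it weight $(1+\sigma x_i)/(2n)$ produces the mean $\mu(a)$. If $d$ is odd, repeat one kernel with weight zero. The weights sum to one and have squared Euclidean norm at most $1/n$. Dividing the kernels by $\sqrt d$ and multiplying the weights by $\sqrt d$ gives the usual normalization with $B=\sqrt3$.

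We draw the digits independently and uniformly. A lower bound on average over the digits implies the same bound for some instance. The following three lemmas are proved in Appendix B.

**Lemma 13.** *Suppose that $\hat a\in\{\pm1\}^n$ is determined by the learner's randomness and its observations up to a stopping time, and that at most $T$ tosses can occur by that time. Then $\mathbb E\langle\hat a,u_j\rangle\le\sqrt T\,q^{-j}$ for each $j\in[L]$.*

**The staircase.** There is one initial state for each level $j\in[L]$, and an episode consists of one probe at that level. Define $M_j$, $t_j\in(0,\pi/2)$ and $\kappa_j$ by
$$M_j=(13nq^{j-1})^2,\qquad\tan t_j=\frac{4\pi nq^{j-1}}{M_j},\qquad\kappa_j=(\cos t_j)^{M_j}.$$
Since $M_j\tan^2t_j<1$, we have $\kappa_j\ge e^{-1/2}$. If the tosses sum to $S$, the reward is
$$\frac12+\frac{\sin(t_jS)}{4\kappa_j}\in[0,1].$$
Any horizon $H\ge n+M_L+2$ is long enough, and in particular so is $H\ge q^{2L}$. Let $g_j(a)$ be the expected reward of key $a$ at level $j$.

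**Lemma 14.** *For all $j$ and $a$,*
$$\Big|g_j(a)-\frac12-\frac14\sin\frac{2\pi\langle a,v_j\rangle}q\Big|\le\frac1{4q^2},\qquad g_j(u_j)-g_j(a)\ge\frac{n-\langle a,u_j\rangle}{2q}.$$

**The lock.** This MDP has a fixed initial state and is designed for a given number $K_0\ge1$ of episodes. Set
$$\lambda=\lceil3200\log(2000K_0^2)\rceil,\qquad N_0=\Big\lfloor\frac{n^2}{800\lambda}\Big\rfloor,\qquad L=\Big\lceil\frac{10K_0}{N_0+1}\Big\rceil,$$
$$q=40n\lambda K_0,\qquad M_j=\lambda q^{2j}.$$
An episode starts with a probe at level $1$. A probe at level $j$ with toss sum $S$ *passes* if the residue of $2nq^jS/M_j$ modulo $q$, taken in $[-q/2,q/2)$, is at least $0.9n$. Passing leads to a probe at level $j+1$, or to reward $1$ if $j=L$. Failing leads to the absorbing state.

Any horizon $H\ge q^{2L+2}$ is long enough, with a step to spare. We have $L\le1+8000\lambda K_0/n^2$, and both $\lambda$ and $\log q$ are $O(\log(dK_0))$. Hence there is an absolute constant $C_0\ge1$ such that the lock fits in the horizon whenever
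$$\log H\ge C_0\Big(\log(dK_0)+\frac{K_0\log^2(dK_0)}{d^2}\Big).\tag{12}$$

**Lemma 15.** *Every lock instance has $V^*\ge0.99$. For any algorithm, the probability of receiving any reward in $K_0$ episodes, averaged over the digits, is at most $2/3$.*

**Proof of Theorem 6(a).** Use the staircase with any $L\le K$, and set
$$N=\lfloor K/L\rfloor,\qquad q=40\max\{n,\lceil\sqrt N\rceil\}\le40dK.$$
Present levels $1,\dots,L$ in order, for $N$ episodes each. Any remaining episodes start at level $L$ and have nonnegative regret.

By the end of the $N$ episodes at level $j$, at most $2NM_j$ tosses have occurred. By Lemma 13, the key $a$ of any one of these episodes satisfies
$$\mathbb E\langle a,u_j\rangle\le\frac{13n\sqrt{2N}}q\le\frac n2.$$
By Lemma 14, each such episode has expected regret at least $n/(4q)$. Using $NL\ge K/2$ and $\lceil\sqrt N\rceil\le2\sqrt{K/L}$, we obtain
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{NLn}{4q}\ge\frac1{640}\min\big\{K,n\sqrt{KL}\big\}.\tag{13}$$
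Finally, choose
$$L=\min\Big\{K,\Big\lfloor\frac{\log H}{2\log(40dK)}\Big\rfloor\Big\}.$$
Then $q^{2L}\le H$, and $L\ge1$ when $C$ is large enough. This proves part (a).

**Proof of Theorem 6(b).** With $L=1$, the staircase has a fixed initial state, and (13) gives $\Omega(\min\{K,d\sqrt K\})$. For the other term, let
$$K_0=\min\Big\{K,\Big\lfloor\frac{d^2\log H}{2C_0\log^2(dK)}\Big\rfloor\Big\}.$$
If $K_0=0$, that term is at most a constant and the first bound suffices. Otherwise (12) holds for $C\ge2C_0$. By Lemma 15, the expected regret on the lock in the first $K_0$ episodes is at least $(0.99-2/3)K_0$. Later episodes have nonnegative regret. Taking whichever construction gives the larger bound proves part (b). ∎

### A.5 Proof of Theorem 7

It suffices to prove each term separately.

**The first term.** Use the staircase with $L=1$ and $q=\lfloor n/(8\epsilon)\rfloor\ge40n$. It needs a horizon of only $n+169n^2+2\le d^C$. Let $a$ be a key drawn from the output policy, and put $D=n-\langle a,u_1\rangle\in[0,2n]$.

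If $K\le(q/40)^2$, Lemma 13 gives $\mathbb ED\ge n/2$. On the other hand, by Lemma 14 the mean of $D$ under an $\epsilon$-optimal policy is at most $2q\epsilon\le n/4$. The assumed guarantee then gives $\mathbb ED\le n/4+0.1\cdot2n<n/2$. Hence $K>(q/40)^2=\Omega(d^2/\epsilon^2)$.

**The second term.** Let
$$K_0=\Big\lfloor\frac{d^2\log H}{18C_0\log^2(d\log H)}\Big\rfloor.$$
For $C$ large enough, $H\ge d^C$ implies $K_0\ge1$ and
$$\log(dK_0)\le3\log(d\log H)\le\frac{\log H}{2C_0}.$$
Therefore (12) holds. Place a known transition before the lock, which enters the lock with probability $10\epsilon$ and otherwise leads to the absorbing state. An $\epsilon$-optimal policy for this MDP, conditioned on entering, receives the reward with probability at least $0.89$.

Suppose that $K<K_0/(100\epsilon)$. We build a learner for the original lock. It simulates the given algorithm, draws the first transition itself, and spends a real episode only when the lock is entered. It then runs the output policy once from the entrance of the lock.

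The expected number of entries is below $K_0/10$, so with probability at least $0.9$ there are at most $K_0-1$ of them. With probability at least $0.8$, this happens and the output policy is also $\epsilon$-optimal. The new learner thus receives a reward within $K_0$ episodes with probability at least $0.8\cdot0.89>2/3$, contradicting Lemma 15. Hence $K\ge K_0/(100\epsilon)$. ∎

## Appendix B. Proof of Lemmas in Appendix A

### B.1 Proof of Lemma 10

Let $N$ be the length of the sequence. Under $\mathbb Q$, let $Z_i$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$ for the first $i$ variables. Put $U_i=1/(1+Z_i)\in[0,1]$, so that $U_0=1/2$. The identity $(p-q)^2=(p+q)^2-4pq$ gives
$$\Delta(\mathbb P,\mathbb Q)=4\,\mathbb E_{\mathbb Q}[U_N-U_0].$$

Condition on the first $i-1$ variables, and write $y=Z_{i-1}$. If $y=0$, then $U_i=U_{i-1}$. Otherwise the conditional mean of $U_i-U_{i-1}$ is
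$$\sum\frac{q_i^2}{q_i+yp_i}-\frac1{1+y}=\frac{y^2}{(1+y)^2}\sum\frac{(p_i-q_i)^2}{q_i+yp_i}\le\Delta(p_i,q_i).$$
The equality follows from $\sum q_i^2/\bar p=1+\sum(q_i-\bar p)^2/\bar p$ with $\bar p=(q_i+yp_i)/(1+y)$. The inequality uses $q_i+yp_i\ge\min\{1,y\}(p_i+q_i)$.

Let $A_i=\sum_{j\le i}\Delta(p_j,q_j)$, and let $\sigma$ be the largest $i\in\{0,\dots,N\}$ with $A_i\le1$. The first $i-1$ variables determine $A_i$, so $\sigma$ is a stopping time. Therefore
$$\mathbb E_{\mathbb Q}[U_N-U_0]\le\mathbb E_{\mathbb Q}[U_\sigma-U_0]+\mathbb Q(\sigma<N)\le\mathbb E_{\mathbb Q}A_\sigma+\mathbb Q(A_N>1).$$
Each of the last two terms is at most $\mathbb E_{\mathbb Q}\min\{1,A_N\}$. ∎

### B.2 Proof of Lemma 11

If $\gamma=0$, take $x=0$. Otherwise define
$$g_i(s')=\frac{P_{\bar\theta}(s'|z_i)-P_{\theta^*}(s'|z_i)}{P_{\bar\theta}(s'|z_i)+P_{\theta^*}(s'|z_i)}\in[-1,1],\qquad y=\sum_{i,s'}g_i(s')\phi(s'|z_i).$$
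Then $\langle y,\bar\theta-\theta^*\rangle=\gamma$ and $\sum_{i,s'}g_i(s')^2P_{\theta^*}(s'|z_i)\le\gamma$. For $\theta\in\mathcal C$,
$$\langle y,\theta-\theta^*\rangle^2\le f(\theta)\sum_{i,s'}g_i(s')^2\big(P_\theta+P_{\theta^*}\big)(s'|z_i)\le f(\theta)\big(3\gamma+2f(\theta)\big)\le5\gamma f(\theta).$$
The first inequality is Cauchy–Schwarz, and the second applies the second part of (3) to each $g_i^2$. Take $x=y/\sqrt{5\gamma}$. ∎

### B.3 Proof of Lemma 12

For $w\in[0,1]$ we have $e^{-w}\le1-w/2$. Hence $\exp\big(\sum_{j\le k}(\bar w_j/2-w_j)\big)$ is a supermartingale that starts at $1$. Ville's inequality gives the claim. ∎

### B.4 Proof of Lemma 13

Fix a coordinate $i$ and all digit entries other than $u_{j,i}$. Flipping $u_{j,i}$ changes the mean of every toss by $q^{-j}/n$ and changes no other transition. Two $\pm1$ coins with means $\mu,\mu'\in[-1/2,1/2]$ have KL divergence at most
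$$\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2.$$
By the chain rule, the two laws of the stopped history have KL divergence at most $2Tq^{-2j}/n^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt Tq^{-j}/n$. Consequently,
$$\mathbb E[\hat a_iu_{j,i}]=\tfrac12\big(\mathbb E[\hat a_i\mid u_{j,i}=1]-\mathbb E[\hat a_i\mid u_{j,i}=-1]\big)\le\sqrt Tq^{-j}/n.$$
Average over the other entries and sum over $i$. ∎

### B.5 Proof of Lemma 14

Write $M=M_j$, $\mu=\mu(a)$ and $y=\mu\tan t_j$, and let $\mathrm i$ be the imaginary unit. By independence of the tosses,
$$\mathbb Ee^{\mathrm it_jS}=(\cos t_j+\mathrm i\mu\sin t_j)^M=\kappa_j(1+\mathrm iy)^M.$$
We have $My^2\le\mu^2\le q^{-2}$ and $|1+\mathrm iy-e^{\mathrm iy}|\le y^2/2$. Hence
$$\big|(1+\mathrm iy)^M-e^{\mathrm iMy}\big|\le\frac{My^2}2\,e^{My^2/2}\le q^{-2}.$$
By (11), $My=2\pi q^{j-1}\langle a,x\rangle$ equals $2\pi\langle a,v_j\rangle/q$ modulo $2\pi$. Taking imaginary parts proves the first claim.

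For the second claim, we may assume $a\ne u_j$, so that $D=n-\langle a,u_j\rangle\ge2$. By (11), $\langle u_j-a,v_j\rangle\ge\frac{38}{39}D$. Since $q\ge40n$, both arguments of the sine lie in $[-\pi/3,\pi/3]$, where its slope is at least $1/2$. Therefore
$$g_j(u_j)-g_j(a)\ge\frac\pi{4q}\cdot\frac{38}{39}D-\frac1{2q^2}\ge\frac D{2q}.\qquad∎$$

### B.6 Proof of Lemma 15

Call a probe at level $j$ *accurate* if $|S/M_j-\mu(a)|\le q^{-j}/40$. By Hoeffding's inequality, a probe is inaccurate with conditional probability at most $2e^{-\lambda/3200}\le1/(1000K_0^2)$. There are at most $K_0L\le10K_0^2$ probes, so all of them are accurate with probability at least $0.99$.

By (11) and $q\ge40n$, the residue computed by an accurate probe is within $n/20+n/(q-1)\le n/10$ of $\langle a,u_j\rangle$. An accurate probe therefore passes if $a=u_j$, and it passes only if $\langle a,u_j\rangle\ge0.8n$. In particular, entering the true digits shows that $V^*\ge0.99$.

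For each level $j$, define an estimate $\hat a_j$ as follows.

- If one of the first $N_0$ probes at level $j$ passes, let $\hat a_j$ be the key of the first such probe.
- Otherwise let $\hat a_j$ be the key of probe number $N_0+1$ at that level, recorded before its tosses.
- If the $K_0$ episodes end before either case occurs, let $\hat a_j$ be the all-ones vector.

When $\hat a_j$ is determined, no probe above level $j$ has started, and at most $N_0$ probes at level $j$ have made tosses. The number of tosses so far is thus at most
$$N_0M_j+K_0\sum_{l<j}M_l\le\lambda q^{2j}\Big(N_0+\frac{2K_0}{q^2}\Big)\le\frac{n^2q^{2j}}{400}.$$
Lemma 13 gives $\mathbb E\langle\hat a_j,u_j\rangle\le n/20$. So the average
$$Z=\frac1{nL}\sum_{j=1}^L\langle\hat a_j,u_j\rangle\in[-1,1]$$
satisfies $\mathbb EZ\le0.05$.

Suppose that a reward is received and all probes are accurate. Then every level is passed at some time. Call a level *slow* if its first $N_0+1$ probes all fail. An episode contains at most one failed probe, so at most $K_0/(N_0+1)\le L/10$ levels are slow. At every other level, $\hat a_j$ is the key of a passing probe. Hence
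$$Z\ge0.9\cdot0.8-0.1=0.62.$$
By Markov's inequality applied to $1+Z$, the probability of receiving a reward is at most $1.05/1.62+0.01<2/3$. ∎

## Appendix C. Extension to Markov Games

We consider the time-homogeneous version of the two-player zero-sum linear mixture Markov games of Chen et al. (2022). The definitions of Section 3 apply with $z=(s,a,b)$, where $b$ is the opponent's action and is observed by the learner. In episode $k$ the opponent uses an arbitrary policy $\nu_k$. The regret is
$$\sum_{k=1}^K\big[V^*(s_1^k)-V^{\pi_k,\nu_k}(s_1^k)\big],$$
where $V^*$ is now the minimax value. We modify Mix-UCRL so that $(\pi_k,\theta_k)$ maximizes $\min_\nu V^{\pi,\nu}_\theta(s_1^k)$ over randomized Markov policies $\pi$ and $\theta\in\mathcal C$.

**Theorem 16.** *The modified algorithm satisfies the bound of Theorem 4 against every opponent. The lower bound of Theorem 6(a) holds, with a smaller constant, for a turn-based game with a fixed initial state.*

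*Proof.* If $\theta^*\in\mathcal C^k$, then $V^*(s_1^k)\le V^{\pi_k,\nu_k}_{\theta_k}(s_1^k)$. The proof in Appendix A.2 now applies to the joint policy $(\pi_k,\nu_k)$.

For the lower bound, add one step before the staircase, in which the opponent chooses the level. The value of this game is at least $\min_jg_j(u_j)$. By (11) and Lemma 14, the numbers $g_j(u_j)$ differ from one another by at most
$$\frac{\pi n}{q(q-1)}+\frac1{2q^2}\le\frac{4n}{q^2}\le\frac n{10q}.$$
Let the opponent present the levels as in the proof of Theorem 6(a) for the first $NL$ episodes, and play a minimax policy afterwards. Each of the first $NL$ episodes has expected regret at least $n/(4q)-n/(10q)\ge n/(8q)$, and later episodes have nonnegative regret. Thus (13) holds with its constant halved. ∎
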